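\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\truth}{\mathrm{truth}}

\title{Two-Bidder VCG Under False-name Attacks:\\ a Short Proof of the Granularity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a VCG auction of two identical items among single-minded bidders who may bid under several names. Types are i.i.d.: a bidder demands one item with probability $q$ and both items otherwise, and her per-item value is independent of her demand. Gafni, Lavi and Tennenholtz showed that with two bidders, truthful bidding is a Bayesian Nash equilibrium for every value distribution exactly when $q\ge 2/3$. We give a short, self-contained proof. One number, the attacker's second-highest single-item bid, bounds both what an arbitrary attack gains against an adversary who wants two items and what it loses against an adversary who wants one. Comparing the two bounds gives the threshold $g/(g+1)$ for an attacker who demands $g\in\{1,2\}$ items, and a two-point distribution shows that it is tight.
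\end{abstract}

\section{Introduction}

A participant in an online auction can often open several accounts and bid from all of them. Yokoo, Sakurai and Matsubara \cite{YSM} showed that such \emph{false-name attacks} can be profitable in the VCG mechanism. Figure~\ref{fig:split} shows an instance with two items. A bidder who values the pair at $2$ replaces her true bid by two single-item bids of $1$. Against an adversary who bids $1/2$ per item for the pair, this saves her $1$. Against an adversary who bids $1/2$ for a single item, it costs her $1/2$. The attack therefore breaks even when the second adversary is twice as likely as the first.

\begin{figure}[h]
\centering
\begin{tabular}{c|c|c}
\textbf{Adversary} & \textbf{Payment for the true bid $(2,1)$} & \textbf{Payment for the attack $(1,1),(1,1)$}\\ \hline
$(2,1/2)$ & $1$ & $0+0$\\
$(1,1/2)$ & $1/2$ & $1/2+1/2$
\end{tabular}
\caption{One attack against two adversaries. A bid is written as (demand, per-item value). The bidder wins both items in all four auctions.}
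\label{fig:split}
\end{figure}

Redesigning the mechanism to exclude all attacks is costly in worst-case welfare \cite{Iwasaki}, so it is useful to know when VCG itself resists them. Lehmann, Lehmann and Nisan \cite{LLN} proved that no attack helps when the combined valuation of the other bidders is submodular. The welfare of VCG under attacks has been studied in equilibrium \cite{AV} and for bidders who choose robustly under uncertainty \cite{GT}.

Gafni, Lavi and Tennenholtz \cite{GLT} asked when truthful bidding is a Bayesian Nash equilibrium (BNE). They consider two identical items and i.i.d.\ single-minded bidders, each of whom demands one item with probability $q$ and has a per-item value independent of her demand. Their main theorem says that for two bidders the break-even point of Figure~\ref{fig:split} is the worst possible: $q\ge 2/3$ deters every attack under every value distribution.

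Their proof, the only one we know, has three stages.\footnote{Numbered references to \cite{GLT} are to the arXiv version.} It reduces general attacks to two single-item bids and normalizes the values (Theorem~2.2 and Appendix~A). It treats the case $q=1$ (Lemma~2.3 and Appendix~B). It then writes out the piecewise linear utilities and checks a sign on seven regions for an attacker who demands one item, and on six regions for an attacker who demands two (Lemmas~3.2 and~3.3, Appendix~C).

\subsection{Overview of Main Results}

We replace all three stages by one lemma, which applies directly to an arbitrary attack. Suppose the attacker demands $g$ items, her second-highest single-item bid is $y$, and her only adversary has per-item value $t$. Compared with truthful bidding:
\begin{itemize}
\item she gains at most $\min\{y,2t\}$ if the adversary demands two items;
\item she loses at least $\min\{y,2t/g\}$ if the adversary demands one item.
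\end{itemize}
The first quantity is at most $g$ times the second, so odds of $g$ to $1$ deter the attack. This gives both thresholds of \cite{GLT}, $1/2$ for $g=1$ and $2/3$ for $g=2$. Figure~\ref{fig:split} supplies the matching lower bounds, which the proofs in \cite{GLT} do not spell out. Section~\ref{sec:two} contains the whole argument.

For completeness, Section~\ref{sec:many} derives the companion result of \cite{GLT} that with three or more bidders no $q<1$ works for all distributions. Section~\ref{sec:discussion} applies the lemma to two bidders whose values depend on their demands.

The model, the thresholds and the attack in Figure~\ref{fig:split} (a ``split attack'') are due to \cite{GLT}. So is the idea of pairing two adversaries who have the same per-item value and different demands. Bounding a VCG payment by exhibiting an alternative allocation is standard, and the fact that an attack cannot \emph{gain} against a single-item adversary is a case of the theorem of \cite{LLN}. What we add is the pair of bounds in terms of $y$. The proofs below use none of the cited results.

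\section{Model and Preliminaries}

There are two identical items and $n$ bidders. A bidder of type $(g,\theta)\in\{1,2\}\times[0,1]$, called a \emph{$g$-type}, has value $g\theta$ for $g$ or more items and value $0$ for fewer. Her utility is her value minus her payment. Bids have the same form as types. An \emph{attack} is any finite list $S$ of bids. The attacker collects the items won by these bids and makes all their payments. Repeated bids count separately.

A set $A$ of bids is \emph{feasible} if it demands at most two items in total, and $\val(A)$ denotes the sum of $g\theta$ over its bids $(g,\theta)$. VCG selects a feasible set $W$ of maximum value, breaking ties in any way. Losing bids pay nothing, and a bid $b\in W$ pays
\begin{equation}\label{eq:pay}
p_b=\max\{\val(A): A\text{ feasible},\ b\notin A\}-\val(W\setminus\{b\}).
\end{equation}
Thus $0\le p_b\le\val(\{b\})$, and all utilities lie in $[-2,2]$. Taking $A=(W\setminus\{b\})\cup R$ in \eqref{eq:pay} gives the \emph{replacement bound}:
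\begin{quote}
If a set $R$ of losing bids demands no more items than the winning bid $b$, then $p_b\ge\val(R)$.
\end{quote}

\subsection{The Bayesian Setting}

Types are i.i.d. The demand is $1$ with probability $q$ and $2$ otherwise, and the per-item value is drawn independently of the demand from a distribution $F$ on $[0,1]$. Fix one bidder and call the others \emph{adversaries}. They bid truthfully. For a given type of the fixed bidder, let $u_\truth$ and $u_S$ be her utilities from the true bid and from the attack $S$, as functions of the adversaries' types. Her loss from attacking is
\[
\Delta=u_\truth-u_S .
\]

\begin{definition}
Truthful bidding is \emph{optimal for $g$-types} if $\E[\Delta]\ge0$ for every type $(g,\theta)$ and every attack whose per-item values, like $\theta$, lie in the support of $F$. It is a \emph{BNE} if it is optimal for both $1$-types and $2$-types.
\end{definition}

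\subsection{The Granularity Threshold}

\begin{definition}[\cite{GLT}]
The \emph{granularity threshold} $q^*_n$ is the least $\bar q\in[0,1]$ such that truthful bidding is a BNE for all $q\in(\bar q,1]$ and all $F$. The threshold $q^*_{n,g}$ is defined in the same way, with ``optimal for $g$-types'' in place of ``a BNE''.
\end{definition}

In \cite{GLT} the thresholds are defined using only attacks with two $1$-type bids. Our upper bounds cover all attacks, and our lower bounds use two $1$-type bids, so the results hold under either convention.

\section{The Granularity Threshold for Two Bidders}\label{sec:two}

\begin{theorem}[Gafni, Lavi and Tennenholtz]\label{thm:main}
Let $n=2$ and $g\in\{1,2\}$. Truthful bidding is optimal for $g$-types under every $F$ if and only if $q\ge g/(g+1)$. Hence
\[
q^*_{2,1}=\tfrac12,\qquad q^*_{2,2}=\tfrac23,\qquad q^*_2=\tfrac23 .
\]
\end{theorem}

Fix the bidder's type $(g,\theta)$, and write $t$ for the adversary's per-item value. A truthful bidder faces the price $2t$ against $(2,t)$. Against $(1,t)$ she gets one item for free, and two items cost her $t$. With $z^+=\max\{z,0\}$, this says
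\begin{equation}\label{eq:truth}
u_\truth(2,t)=(g\theta-2t)^+,\qquad u_\truth(1,t)=(g\theta-(g-1)t)^+ .
\end{equation}

\begin{lemma}\label{lem:key}
Let $S$ be any attack, and let $y$ be the value of its second-highest $1$-type bid, or $0$ if it has fewer than two such bids. For every $t\in[0,1]$,
\[
\Delta(2,t)\ge-\min\{y,2t\}\qquad\text{and}\qquad\Delta(1,t)\ge\min\{y,2t/g\}.
\]
\end{lemma}

\begin{proof}
\textbf{Against $(2,t)$.} If the attacker wins nothing, then $u_S=0\le u_\truth$. Otherwise the adversary loses. Let $b$ be the attacker's highest winning bid. Any other winner is the lower of two $1$-type bids of hers, so $\val(W\setminus\{b\})\le y$. Taking $A$ to be the adversary's bid in \eqref{eq:pay} shows that she pays at least $(2t-y)^+=2t-\min\{y,2t\}$. Now compare with \eqref{eq:truth}.

\smallskip
\textbf{Against $(1,t)$, if she wins both items.} If two $1$-type bids win, the adversary's bid can replace either one, so she pays at least $2t$. If a $2$-type bid wins, it can be replaced by the adversary's bid together with her own bid $(1,y)$ (omitted if $y=0$), so she pays at least $t+y$. In both cases she pays at least
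\[
t+\min\{y,t\}\ \ge\ (g-1)t+\min\{y,2t/g\}.
\]
This is an equality for $g=2$, and for $g=1$ it reads $\min\{t+y,2t\}\ge\min\{y,2t\}$. Again compare with \eqref{eq:truth}.

\smallskip
\textbf{Against $(1,t)$, if she wins at most one item.} What she receives is worth at most $\theta$ if $g=1$ and $0$ if $g=2$, hence at most $u_\truth(1,t)$. It suffices to show that she pays at least $y$, and we may assume $y>0$. One of her two highest $1$-type bids loses, so both items are sold, as otherwise this bid could be added to $W$. The adversary takes only one item, so the attacker wins the other. Her losing bid can replace her winning bid, and she pays at least $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q\ge g/(g+1)$, that is, $q\ge g(1-q)$. Since $\min\{y,2t\}\le g\min\{y,2t/g\}$, Lemma~\ref{lem:key} gives
\[
q\,\Delta(1,t)+(1-q)\,\Delta(2,t)\ \ge\ \bigl(q-g(1-q)\bigr)\min\{y,2t/g\}\ \ge\ 0
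\]
for every $t$. Averaging over $t\sim F$ yields $\E[\Delta]\ge0$.

Now let $q<g/(g+1)$. Take the type $(g,1)$ and the attack $(1,1),(1,1)$. As in Figure~\ref{fig:split}, the attack wins both items and pays $0$ against $(2,\frac12)$, and wins both items and pays $1$ against $(1,\frac12)$. By \eqref{eq:truth}, $\Delta(2,\frac12)=-1$ and $\Delta(1,\frac12)=1-\frac{g-1}{2}=\frac1g$. Let $F$ put mass $1-\epsilon$ on $\frac12$ and mass $\epsilon$ on $1$, so that the type and the bids are in its support. As $\Delta\le4$ always,
\[
\E[\Delta]\ \le\ (1-\epsilon)\Bigl(\frac qg-(1-q)\Bigr)+4\epsilon ,
\]
which is negative for small $\epsilon>0$.
\end{proof}

\section{The Granularity Threshold for Three or More Bidders}\label{sec:many}

The next example is Example~4.1 of \cite{GLT} with different numbers. The perturbation used above turns it into a proof of their Theorem~4.2, with no need for their explicit estimates.

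\begin{example}\label{ex:many}
Let $n\ge3$, and give every adversary the per-item value $\frac12$. A bidder of type $(1,1)$ considers the attack $(1,1),(1,\frac14)$.
\begin{itemize}
\item \textbf{Some adversary is a $1$-type.} With or without the attack, the winners are the bid $(1,1)$ and a $1$-type adversary. There are at least two adversaries, so the best feasible set without $(1,1)$ has value $1$. The bidder pays $\frac12$ either way, and $\Delta=0$.
\item \textbf{Every adversary is a $2$-type.} Truthful bidding gives utility $0$. Under the attack both of her bids win, and they pay $\frac34$ and $0$. Thus $\Delta=-\frac14$.
\end{itemize}
\end{example}

\begin{theorem}[Gafni, Lavi and Tennenholtz]
For every $n\ge3$ and $q<1$ there is an $F$ under which truthful bidding is not a BNE. Hence $q_n^*=1$.
\end{theorem}

\begin{proof}
Let $F$ put mass $1-\epsilon$ on $\frac12$ and mass $\epsilon/2$ on each of $\frac14$ and $1$. With probability $\rho=(1-\epsilon)^{n-1}$, independently of the demands, all adversaries have per-item value $\frac12$. For the type and attack of Example~\ref{ex:many} we get
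\[
\E[\Delta]\le-\tfrac14\rho(1-q)^{n-1}+4(1-\rho),
\]
which is negative for small $\epsilon>0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:key} does not involve the prior, so it also applies when $1$-types and $2$-types draw their per-item values from different distributions $F_1$ and $F_2$ on $[0,1]$. Section~7 of \cite{GLT} shows that no $q<1$ then works for all pairs $F_1,F_2$, and asks whether a stochastic dominance assumption restores the two-bidder theorem. Part (a) below shows that it does.

\begin{corollary}
Let $n=2$, and let $g$-types draw their per-item values from $F_g$. No type gains in expectation from any attack if either of the following holds.
\begin{enumerate}
\item[(a)] $q\ge\frac23$ and $F_1$ second-order stochastically dominates $F_2$, that is, $\E_{F_1}[\min\{y,t\}]\ge\E_{F_2}[\min\{y,t\}]$ for all $y\in[0,1]$.
\item[(b)] $q\ge1/(1+\mu)$, where $\mu$ is the mean of $F_1$.
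\end{enumerate}
\end{corollary}

\begin{proof}
For either value of $g$, Lemma~\ref{lem:key} gives
\[
\E[\Delta]\ \ge\ q\,\E_{F_1}[\min\{y,t\}]-(1-q)\,\E_{F_2}[\min\{y,2t\}].
\]
For (a), use $\min\{y,2t\}\le2\min\{y,t\}$ and $q\ge2(1-q)$. For (b), use $\min\{y,t\}\ge yt$ and $\min\{y,2t\}\le y$ to get $\E[\Delta]\ge y\,(q\mu-(1-q))\ge0$.
\end{proof}

Part (b) shows that in any family of two-bidder counterexamples with $q\to1$, the mean value of a $1$-type must tend to $0$, as it does in the example of \cite{GLT}.

The lemma is specific to two items and a single adversary. Example~\ref{ex:many} shows what changes with a second adversary: that adversary's bid can set the price, and a low false-name bid then costs nothing. We do not address the results and conjectures of \cite{GLT} on beta and uniform distributions with $n\ge3$.

\end{document}
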